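# How Far Back Must an Offline Learner Look? Exact Rates between Dynamic Programming and Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning (RL) can be carried out one stage at a time, by dynamic programming, or over the whole horizon, by adversarial training. We determine the minimax rates of these designs and of those in between. We classify a learner by how far back in time the data used by each decision rule extend. This defines its *depth* $m$, which is $\lceil H/k\rceil$ for horizon $H$ and a lookback of $k$ stages. Given $N$ trajectories and a realizable model class, the optimal regret against policies with concentrability $C$ is $CN^{-1/m}$ for every $m\ge2$, up to horizon and logarithmic factors. A new blockwise adversarial algorithm attains this rate. The matching lower bound allows unlimited computation, history-dependent policies and oracle hyperparameter tuning. With only a Bellman-complete critic class, there is no gradual trade-off: depth one gives the rate $N^{-1/2}$, while every learner of larger depth has constant worst-case regret at every sample size.

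## 1 Introduction

Logged data rarely cover everything that an agent might do. An offline RL algorithm is therefore asked to compete with the policies that the data do cover, including the behavior policy. Pessimism is the standard way to meet this goal, and it is implemented in two ways.

The first is dynamic programming. Working backward from the last stage, the learner fits a value, penalizes uncertain actions, and passes the result to the preceding stage (Jin et al., 2021; Kumar et al., 2020). The second is adversarial training, in which a critic searches for an unfavorable explanation of the data at all stages jointly (Xie et al., 2021). The Adversarially Trained Actor Critic (ATAC) of Cheng et al. (2022) is of this kind. It competes with covered policies under general function approximation and guarantees robust policy improvement. Its authors note that its optimization problem may be harder than dynamic programming, and they leave open how to balance that difficulty against the quality of the objective.

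We settle the statistical side of this question for a natural measure of how much of the horizon a learner treats jointly. In dynamic programming, the decision rule for stage $h$ never depends on data from earlier stages. In ATAC it may depend on all of them. We allow each rule an arbitrary window into the past, and show that the optimal exponent depends on the windows through a single integer, the depth $m$.

| Function approximation | Comparator's density ratio | $m=1$ (known) | $m\ge2$ (this paper) |
|---|---|---|---|
| Realizable model class | at most $C$ | $\sqrt{C/N}$ | $C\,N^{-1/m}$ |
| Realizable model class | second moment at most $C$ | $\sqrt{C/N}$ | $\sqrt{C}\,N^{-1/(2m)}$ |
| Complete critic class | at most $C$, with $C\ge8$ | $\sqrt{C/N}$ | constant |

*Table 1. Minimax regret, capped at one, up to factors depending on the horizon, $\log N$ and the logarithmic class sizes.*

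With a model class, reaching regret $\epsilon$ thus takes about $(C/\epsilon)^m$ trajectories, and the exponent for dynamic programming is exactly $H$. Under the model-free assumptions of ATAC, hiding the first stage's data from a single later decision rule already rules out every uniform guarantee.

Appendix A discusses related work.

## 2 Preliminaries

**Markov Decision Process.** We consider MDPs with $H$ stages, finite state and action sets, and a known initial distribution $d_1$. The kernel $M_h(s,a)$ is a finitely supported law of the reward and next state at stage $h$. Rewards are nonnegative and sum to at most one along every trajectory from every state. We write $J(\pi)$ for the expected return, $d^\pi_h$ for the occupancy at stage $h$, and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

**Offline RL.** The data are $N$ independent trajectories of a Markov behavior policy $\mu$, with occupancies $\mu_h$. The ordered list of stage-$h$ tuples $(s,a,r,s')$ is $\mathcal D_h$. For a Markov policy $\pi$, let $\rho^\pi_h=d^\pi_h/\mu_h$, defined both on states and on state-action pairs. Set

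$$C^\pi=\max_{h,s,a}\rho_h^\pi(s,a),\qquad C_2^\pi=\max_h\mathbb E_{d^\pi_h}[\rho^\pi_h(s,a)]\le C^\pi .$$

Let $\mathrm{off}^\pi(C)$ be the probability that $\pi$ ever visits a state or a pair whose ratio exceeds $C$.

**Function Approximation.** We use two standard assumptions. All classes are finite products over stages.

**Assumption 1 (Model realizability).** The true MDP belongs to a known class $\mathcal M=\prod_h\mathcal M_h$, whose members obey the reward normalization above.

**Assumption 2 (Completeness).** The learner knows a Markov policy class $\Pi=\prod_h\Pi_h$ and a class $\mathcal F=\prod_h\mathcal F_h$ of $[0,1]$-valued critics, with $\mathcal F_{H+1}=\{0\}$. For all $\pi\in\Pi$ and $f\in\mathcal F_{h+1}$, the backup $(\mathcal T^\pi f)(s,a)=\mathbb E[r+f(s',\pi)\mid s,a]$ belongs to $\mathcal F_h$.

Assumption 2 implies $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. It is the exact, finite-horizon form of the assumptions of Cheng et al. (2022).

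## 3 Offline RL with Limited Lookback

### 3.1 Local Learners and Their Depth

Fix a map $\ell:[H]\to[H]$ with $\ell(h)\le h$.

**Definition 3 (Local learner).** A learner is *$\ell$-local* if, for every $h$, its stage-$h$ decision rule is a function of $\mathcal D_{\ell(h)},\dots,\mathcal D_H$ and a random seed shared by all stages.

Only access to training data is restricted. At deployment, a rule may read the entire history of the current episode. It may also read an *episode seed* $\xi$, drawn independently from a fixed law at the start of each episode and shared across stages. Uniform mixtures of iterates are therefore allowed.

**Definition 4 (Depth).** Let $h_1=1$, and let $h_{j+1}$ be the first stage $h$ with $\ell(h)>h_j$, if one exists. The *depth* $m$ is the length of this sequence. With $h_{m+1}=H+1$, *block $j$* consists of the stages $h_j\le h<h_{j+1}$.

Every rule in block $j$ may use all data from stage $h_j$ onward, while the rule at $h_{j+1}$ cannot use $\mathcal D_{h_j}$. A *lookback of $k$* means $\ell(h)=\max\{1,h-k+1\}$, and has depth $\lceil H/k\rceil$.

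**Examples.** Suppose each stage has its own parameters, whose updates read only $\mathcal D_h$ and the estimates at stages $h$ and later. By induction on the updates, the learner has lookback one. This covers pessimistic value iteration (Jin et al., 2021; Di et al., 2024), and stagewise versions of CQL, IQL and TD3+BC (Kumar et al., 2020; Kostrikov et al., 2022; Fujimoto and Gu, 2021). It also covers exact planning in a model that is fitted and penalized stage by stage. Solving an adversarial problem on $k$ stages at a time, from the end of the horizon, gives lookback $k$.

The practical version of ATAC mixes a target-network loss with the residual loss of Baird (1995). With stagewise parameters and only the target-network loss, it has lookback one. The residual loss differentiates through the next critic and so carries information forward.

### 3.2 The Fully Adversarial Endpoint

For comparison, we record a guarantee for the Stackelberg game underlying ATAC. The rate is known for closely related methods (Xie et al., 2021; Zhu et al., 2023). With $y_h=r+f_{h+1}(s',\pi)$, define

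$$\mathcal L_{\mathcal D}(\pi,f)=\sum_h\mathbb E_{\mathcal D_h}[f_h(s,\pi)-f_h(s,a)],$$

$$\mathcal E_{\mathcal D}(\pi,f)=\sum_h\Big(\mathbb E_{\mathcal D_h}(f_h-y_h)^2-\min_{g\in\mathcal F_h}\mathbb E_{\mathcal D_h}(g-y_h)^2\Big).$$

Let $f^\pi$ minimize $\mathcal L_{\mathcal D}+\beta\mathcal E_{\mathcal D}$ over $\mathcal F$, and let $\hat\pi$ maximize $\mathcal L_{\mathcal D}(\pi,f^\pi)$ over $\Pi$.

**Proposition 5.** *Under Assumption 2, let $\Lambda_0=\log(2H\max_h|\mathcal F_h|\max_h|\Pi_h|/\delta)$, $C\ge1$ and $\beta=\sqrt{CN/\Lambda_0}$. With probability at least $1-\delta$, every $\pi\in\Pi$ with $C_2^\pi\le C$ satisfies $J(\pi)-J(\hat\pi)=O(H\sqrt{C\Lambda_0/N})$.*

*Proof.* Put $\epsilon=H\sqrt{\Lambda_0/N}$, $b_h=f_h-\mathcal T^\pi f_{h+1}$ and $x(\pi,f)^2=H\sum_h\mathbb E_{\mu_h}b_h^2$. Bernstein's inequality for excess squared loss gives, uniformly in $\pi$ and $f$,

$$H\mathcal E_{\mathcal D}(\pi,Q^\pi)=O(\epsilon^2),\qquad x^2\le2H\mathcal E_{\mathcal D}+O(\epsilon^2).$$

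By telescoping, the mean of $\mathcal L_{\mathcal D}(\pi,f)$ is $J(\pi)-J(\mu)+\sum_h(\mathbb E_{d^\pi_h}-\mathbb E_{\mu_h})b_h$. Hoeffding's inequality bounds its deviation uniformly by $O(\epsilon)$. Comparing $f^\pi$ with $Q^\pi$ gives, for every $\pi\in\Pi$,

$$\mathcal L_{\mathcal D}(\pi,f^\pi)+\beta\mathcal E_{\mathcal D}(\pi,f^\pi)\le J(\pi)-J(\mu)+O(\sqrt C\epsilon).\tag{1}$$

If $C_2^\pi\le C$, Cauchy–Schwarz gives $\mathcal L_{\mathcal D}(\pi,f^\pi)\ge J(\pi)-J(\mu)-\sqrt Cx-O(\epsilon)$, where $x=x(\pi,f^\pi)$. Together with (1), this yields $x^2/(2\epsilon)\le x+O(\epsilon)$, so $x=O(\epsilon)$. Now apply (1) to $\hat\pi$, and use $\mathcal E_{\mathcal D}\ge0$ and the optimality of $\hat\pi$. ∎

## 4 Blockwise Adversarial Training

### 4.1 Algorithm

A block does not know which states the earlier blocks will send to it. It therefore reports a value $c(s)$ for each possible entry state. Requiring $c(s)$ to hold in every plausible model can be far too conservative, since different models may be unfavorable at different states. We instead allow a small expected overestimate under a distribution on models, and train that distribution adversarially.

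Let $N\ge m\ge2$, and set

$$n=\lfloor N/m\rfloor,\qquad\Lambda=\log\frac{3H|\mathcal M|}{\delta},\qquad t=\Big(\frac n{H^2\Lambda}\Big)^{1/m},\qquad\epsilon_j=t^{1-j}.$$

Once the later blocks have been constructed, let $V_j^M(s,\pi)$ be the value in model $M$ of starting at state $s$ at stage $h_j$, following the Markov policy $\pi$ in block $j$, and then following those later blocks.

**Algorithm 1 (Blockwise Adversarial Training).**

1. Form $m$ disjoint groups of $n$ trajectories. Using group 1, let $\mathcal V_h$ contain the kernels in $\mathcal M_h$ whose stage-$h$ log-likelihood is within $\Lambda$ of the maximum. Put $\mathcal V^{j}=\prod_{h\ge h_j}\mathcal V_h$.
2. For $j=m,m-1,\dots,2$, let $s^1,\dots,s^n$ be the stage-$h_j$ states of group $j$. For $i=1,\dots,n$:
   - *Critic.* Set $p_i(M)\propto\exp\big(\sum_{i'<i}z_{i'}(M,s^{i'})\big)$ on $\mathcal V^j$.
   - *Actor.* For each entry state $s$, let $(c_i(s),\pi_i^s)$ solve
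   $$\max_{c\in[0,1],\,\pi}c\quad\text{subject to}\quad\mathbb E_{M\sim p_i}\big(c-V_j^M(s,\pi)\big)_+\le\epsilon_j.\tag{2}$$
   - Set $z_i(M,s)=\big(c_i(s)-V_j^M(s,\pi_i^s)\big)_+$.

   On entering block $j$ at $s$, the learned policy draws a fresh uniform $i\in[n]$ and follows $\pi_i^s$.
3. In block 1, follow a maximizer of $\min_{M\in\mathcal V^1}\mathbb E_{s\sim d_1}V_1^M(s,\pi)$.

Block $j$ uses only data from stage $h_j$ onward, so the algorithm is $\ell$-local. It needs no policy class and no knowledge of $\mu$ or of the coverage coefficient.

### 4.2 Theoretical Guarantees

**Theorem 6 (Upper bound).** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all Markov policies $\pi$ and all $C\ge1$,*

$$J(\pi)-J(\hat\pi)\le8mC\Big(\frac{H^2\Lambda}{n}\Big)^{1/m}+\mathrm{off}^\pi(C).$$

*The last term vanishes at $C=C^\pi$. On the same event,*

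$$J(\pi)-J(\hat\pi)\le8\sqrt{mHC_2^\pi}\,\Big(\frac{H^2\Lambda}{n}\Big)^{1/(2m)}.$$

Both exponents are optimal. To account for tuning, the lower bound treats $L$ learners at once, such as one algorithm with $L$ hyperparameter settings.

Call a family of MDPs *regular* if its members share a known behavior policy $\mu$ and classes $\mathcal M,\mathcal F,\Pi$ with the following properties. Assumptions 1 and 2 hold for every member, $\mu\in\Pi$, and $\mathcal F$ is also closed under Bellman optimality backups. The logarithmic sizes of the classes are polynomial in $H$, $\log N$ and $\log L$.

**Theorem 7 (Lower bound).** *Let $\ell$ have depth $m\ge2$, let $N,L\ge1$ and $C\ge4$, and put $c_m=(8m)^{-m-1}/160$. There is a regular family with the following property. For any $L$ learners that are $\ell$-local, there are a member and a policy $\pi\in\Pi$ with $C^\pi\le C$ such that, with probability at least $1/2$, all $L$ outputs satisfy*

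$$J(\pi)-J(\hat\pi)\ge c_m\min\{1,\;CN^{-1/m}\}.$$

*The same holds with $C_2^\pi\le C$ and the bound $c_m\min\{1,\sqrt C\,N^{-1/(2m)}\}$.*

Without a model class, the loss is total.

**Theorem 8 (No rate under completeness alone).** *Let $\ell$ have depth $m\ge2$, and let $N\ge1$. There is a family of MDPs and behavior policies satisfying Assumption 2 with common classes, where $|\Pi|$ and $|\mathcal F_h|$ are bounded by an absolute constant and $\mathcal F$ is closed under optimality backups. Each member has an optimal policy $\pi^\star\in\Pi$ with $C^{\pi^\star}\le8$. Yet every $\ell$-local learner has, on some member,*

$$\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge1/180 .$$

*If $m\ge3$, this holds even with a known behavior policy that belongs to $\Pi$.*

**Comparison with prior theoretical results.** The lower bounds of Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) identify assumptions under which all learners fail. Our instances are learnable, because Proposition 5 applies to each of them. They isolate the cost of restricting the flow of information.

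On the positive side, Di et al. (2024) analyze nonlinear pessimistic value iteration under a uniform coverage condition and completeness for every bounded value function. Theorem 6 allows an arbitrary finite model class and partial coverage. We know of no earlier matching bounds for limited lookback.

**Robust policy improvement.** Although $c_m$ is small, the obstruction is not confined to small errors. The construction behind Theorem 7 also puts improvement and safety in conflict at a constant scale.

**Proposition 9.** *Let $K\ge20$ be an integer and $1\le N\le e^{m/K^2}/K$. There is a regular family such that any $L$ learners that are $\ell$-local admit two members $M^0,M^1$ with the following properties, where $\Gamma_i(\pi)=J_{M^i}(\pi)-J_{M^i}(\mu)$.*

- *Some $\pi\in\Pi$ with $C^\pi\le128K^5$ has $\Gamma_i(\pi)\ge1/4-2/K$ for both $i$.*
- *With data from either member, with probability at least $1-2/K$, all outputs satisfy $\Gamma_1(\hat\pi)\le2/K$ and $\Gamma_0(\hat\pi)+\Gamma_1(\hat\pi)\le4/K$.*

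Up to $4/K$, whatever the learner gains over the behavior policy in one MDP, it loses in the other.

**Proof sketch.** The critic in Algorithm 1 ensures that block $j$ overestimates its value by $O(\epsilon_j)$ on average over the data, in every plausible model. A covered comparator can satisfy (2) by lowering its reported value by $O(C\epsilon_{j+1}/\epsilon_j)$ on average. Tolerances that grow by a factor $t$ per block thus cost $O(C/t)$ each. They start from a squared estimation error of order $1/N$ and reach $1/t$ after $m-1$ steps, which gives $t^m\approx N$.

In the lower bound, a rewarding action occasionally leaves a mark in the state. The next decision can erase the mark, but recognizing it requires data from outside that decision's window. A comparator erases marks selectively and remains covered. A local learner must either give up reward or risk accumulating marks, which leads to a penalty too rare to appear in the data. Appendices B–D give the full proofs.

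## 5 Discussion and Conclusion

With a model class, each additional block multiplies the sample complexity by roughly $C/\epsilon$. With only a complete critic class, no split of the horizon preserves a uniform guarantee. The dependence of later decisions on earlier data in ATAC's objective is therefore necessary under its assumptions.

Our results have limitations. The bounds match in their powers of $N$ and $C$, but not in their horizon-dependent prefactors. Algorithm 1 is statistical, and we do not claim that it is computationally efficient. Sharing parameters across stages can carry information forward, so the lower bounds apply to deep RL methods only in their stagewise form. Whether such sharing reliably carries the needed information remains open.

## A Related Works

When all policies are covered, fitted dynamic programming is sample efficient under completeness (Chen and Jiang, 2019). Under partial coverage, pointwise penalties suffice in linear MDPs (Jin et al., 2021). For general classes, guarantees have been obtained by optimizing over a version space of critics or models (Xie et al., 2021; Uehara and Sun, 2022), or through related games (Cheng et al., 2022; Zhu et al., 2023). Li et al. (2026) study parametric actors for such methods, and Jiang and Xie (2025) survey the area.

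The closest lower bound is that of Liu et al. (2026), who show that $Q^\star$-realizability and completeness for the optimality operator do not suffice under partial coverage. Appendix D shares two ingredients with their construction: unobserved terminal actions whose rewards depend on the hypothesis, and hidden sets of states, which also appear in Foster et al. (2022). Our construction additionally has completeness for every policy in $\Pi$, so an unrestricted learner succeeds.

Several of our tools are standard. Step 3 of Algorithm 1 is the pessimism of Uehara and Sun (2022). Constraint (2) is a shortfall risk constraint (Föllmer and Schied, 2002). The critic uses exponential weights (Freund and Schapire, 1997) and online-to-batch conversion (Cesa-Bianchi et al., 2004). Our likelihood bound follows Zhang (2006). To prevent signaling between stages, we draw a table index after the action is chosen, as in the indexing problem of one-way communication (Kremer et al., 1999).

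## B Guarantees of Algorithm 1

We assume $t\ge1$, since Theorem 6 is otherwise trivial. Write $M^\star$ for the true model and $e_h^M(s,a)=\mathrm{TV}(M_h(s,a),M_h^\star(s,a))$. For $2\le j\le m$, using the iterates of block $j$, define

$$\bar c_j(s)=\frac1n\sum_ic_i(s),\qquad\hat V_j^M(s)=\frac1n\sum_iV_j^M(s,\pi_i^s),\qquad g_j^M=(\bar c_j-\hat V_j^M)_+.$$

Thus $\hat V_j^M$ is the value in $M$ of the learned policy from block $j$ onward. All three functions are zero for $j=m+1$.

### B.1 Concentration Analysis

**Lemma 10.** *With probability at least $1-\delta$:*

1. *For every $h$, $M_h^\star\in\mathcal V_h$, and every $M_h\in\mathcal V_h$ satisfies $\mathbb E_{\mu_h}(e_h^M)^2\le3\Lambda/n=3t^{-m}/H^2$.*
2. *For every $2\le j\le m$ and $M\in\mathcal V^j$, we have $\mathbb E_{\mu_{h_j}}g_j^M\le8\epsilon_j$.*

*Proof.* Fix $M_h\in\mathcal M_h$. Let $R$ be its log-likelihood ratio against $M_h^\star$ on group 1, and let $A$ be the $\mu_h$-average of the Hellinger affinity of the two kernels. Then $\mathbb Ee^R\le1$ and $\mathbb Ee^{R/2}=A^n\le e^{-n(1-A)}$. By Markov's inequality, except with probability $2e^{-\Lambda}$,

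$$R\le\Lambda\qquad\text{and}\qquad R/2\le\Lambda-n(1-A).$$

A union bound over stages and kernels costs at most $2\delta/3$. The first inequality puts $M_h^\star$ in $\mathcal V_h$. Members of $\mathcal V_h$ have $R\ge-\Lambda$, so the second gives $1-A\le3\Lambda/(2n)$. Part 1 follows from $\mathbb E_{\mu_h}(e_h^M)^2\le2(1-A)$.

For part 2, condition on groups $1,j+1,\dots,m$. We have $z_i\in[0,1]$ and $\mathbb E_{p_i}z_i(M,s^i)\le\epsilon_j$. Since $e^z\le1+2z$ on $[0,1]$, the total unnormalized weight grows by a factor of at most $e^{2\epsilon_j}$ per iteration. Hence, for every $M\in\mathcal V^j$,

$$\sum_iz_i(M,s^i)\le\Lambda+2n\epsilon_j.$$

Let $\bar z_i=\mathbb E_{s\sim\mu_{h_j}}z_i(M,s)$. The function $z_i$ is determined before $s^i$ is used, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore $\exp\sum_i(\bar z_i/2-z_i(M,s^i))$ has mean at most one. Except with probability $e^{-\Lambda}$,

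$$\frac1n\sum_i\bar z_i\le\frac{4\Lambda}n+4\epsilon_j\le8\epsilon_j.$$

By convexity, the left side bounds $\mathbb E_{\mu_{h_j}}g_j^M$. A union bound over $j$ and $M$ costs at most $\delta/3$. ∎

### B.2 Decomposition of Performance Difference

Fix $\pi$ and $C$. Run $\pi$ in $M^\star$, and kill the run as soon as it meets a state or pair whose ratio exceeds $C$. The occupancies $\nu_h$ of the surviving run satisfy $\nu_h\le C\mu_h$, both on states and on pairs.

Let $\mathbb E_s$ denote expectation for this process started at $s$ at stage $h_j$, with all terms from the killing onward set to zero. Let $W_j(s)$ be its expected total reward, with $W_{m+1}=0$. Then

$$\mathbb E_{d_1}W_1\ge J(\pi)-\mathrm{off}^\pi(C).$$

Write $s'$ for the entry state of block $j+1$, and let sums over $h$ range over block $j$. Define

$$U_j(s)=\mathbb E_s\Big[\sum_hr_h+\min\{W_{j+1},\bar c_{j+1}\}(s')\Big]=W_j(s)-\mathbb E_s(W_{j+1}-\bar c_{j+1})_+(s').\tag{3}$$

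In particular, $U_j\in[0,1]$.

**Lemma 11.** *For every $M\in\mathcal V^j$,*

$$U_j(s)-V_j^M(s,\pi)\le\sum_h\mathbb E_s\,e_h^M(s_h,a_h)+\mathbb E_s\,g_{j+1}^M(s').$$

*Proof.* For the killed run, let $Y=\sum_hr_h+\min\{W_{j+1},\hat V_{j+1}^M\}(s')$. In the true model, $Y\in[0,1]$ and $\mathbb E_sY\ge U_j(s)-\mathbb E_sg_{j+1}^M(s')$. In model $M$, with the same killing rule, $Y$ is nonnegative and has mean at most $V_j^M(s,\pi)$, because rewards are nonnegative. Couple the two runs maximally at each step until they differ. The probability that they differ within the block is at most $\sum_h\mathbb E_se_h^M$. ∎

### B.3 Proof of Theorem 6

Work on the event of Lemma 10, which does not depend on $\pi$ or $C$. Let

$$\Delta_j=\sum_s\nu_{h_j}(s)(W_j-\bar c_j)_+(s),\qquad\Delta_{m+1}=0.$$

Fix $j\ge2$, and put $X_M(s)=(U_j(s)-V_j^M(s,\pi))_+$. Lemmas 10 and 11, Cauchy–Schwarz and $g_{j+1}^M\le1$ give, for every $M\in\mathcal V^j$,

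$$\sum_s\nu_{h_j}(s)X_M(s)^2\le6Ct^{-m}+16Ct^{-j}\le22Ct^{-j}.\tag{4}$$

Let $a=\mathbb E_{p_i}X_M(s)^2/(4\epsilon_j)$. We claim that $c_i(s)\ge U_j(s)-a$. This is immediate if $a=0$ or $a\ge U_j(s)$. Otherwise, the inequality $(X-a)_+\le X^2/(4a)$ shows that $(U_j(s)-a,\pi)$ is feasible in (2).

Average the claim over $i$, and apply (3) and (4). We obtain

$$\Delta_j\le\Delta_{j+1}+\frac{22Ct^{-j}}{4t^{1-j}}=\Delta_{j+1}+\frac{5.5\,C}t.$$

In block 1, the true model lies in $\mathcal V^1$. Step 3 of the algorithm, (3) and Lemmas 10 and 11 therefore give

$$J(\hat\pi)\ge\min_{M\in\mathcal V^1}\mathbb E_{d_1}V_1^M(s,\pi)\ge\mathbb E_{d_1}W_1-\Delta_2-\sqrt{3C}\,t^{-m/2}-\frac{8C}t.$$

Since $m\ge2$, the three subtracted terms total at most $(5.5(m-1)+10)C/t\le8mC/t$. This proves the first bound.

For the second, Markov's inequality gives $\mathrm{off}^\pi(C)\le2HC_2^\pi/C$. Here Jensen's inequality bounds the second moment of the state ratio by that of the pair ratio. Choose $C=\sqrt{HC_2^\pi t/(4m)}$. If this is less than one, then $t<4$ and the claim is trivial. ∎

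## C Lower Bounds with a Model Class

### C.1 The Construction

The parameters are integers $q,K,X,\tau$, a reward unit $\eta\le1/(4m)$ and a value $v\in[0,1]$. Decisions occur only at stages $h_1,\dots,h_m$. Every other stage has one action, pays nothing and carries the state forward.

A *key* $\sigma$ consists of tables $\sigma_j(x)=(I_j(x),Y_j(x))\in[K]\times\mathbb Z_q$, for $j<m$ and $x\in[X]$. The state is a list of *records*, initially empty. Decision $j$ is a pair $(a_j,b_j)\in\mathbb Z_q\times\{0,1\}$.

If $b_1=1$, the agent *quits*: it receives $v$ and enters an absorbing state with no further reward. Otherwise the episode proceeds as follows.

- Decision $j$ pays $\eta(\mathbf 1[a_j=0]+\mathbf 1[b_j=0])$.
- After decision $j<m$, a record $(x_j,i_j,y_j)$ is appended, with $(x_j,i_j)$ uniform on $[X]\times[K]$. The record is *live* if $i_j=I_j(x_j)$. A live record has $y_j=Y_j(x_j)+a_j$, and otherwise $y_j$ is uniform on $\mathbb Z_q$.
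- For $j\ge2$, choosing $b_j=1$ *erases* record $j-1$, replacing $y_{j-1}$ by a fresh uniform value.

After decision $m$ the agent enters the absorbing state. Using the final values of the records, let

$$T=\mathbf 1[a_m=0]+\#\{j<m:y_j=Y_j(x_j)\}.$$

In $M_\sigma^0$, the last decision pays an additional $1/2$. In $M_\sigma^1$, it pays this amount only if $T<\tau$.

Put $v_0=1/2+2m\eta$ and $Z=\#\{j:a_j\ne0\}+\#\{j:b_j=1\}$. In $M_\sigma^i$, an episode without quitting has return

$$v_0-\eta Z-\tfrac i2\mathbf 1[T\ge\tau].\tag{5}$$

The behavior policy draws all action components independently. Each $a_j$ is uniform, $\Pr(b_1=1)=1/2$, and $\Pr(b_j=1)=1/K$ for $j\ge2$. Under $\mu$ the records are independent and uniform, whatever the key.

**The classes.** Let $\mathcal M_h$ contain the stage-$h$ kernels of all $M_\sigma^i$. Let $\Pi_h$ contain the stage-$h$ rules of $\mu$ and of the comparators defined below, over all keys.

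Define $\mathcal F$ backward from $\mathcal F_{H+1}=\{0\}$. The class $\mathcal F_h$ contains the backups, under each kernel in $\mathcal M_h$, of $f(\cdot,\pi)$ and $\max_af(\cdot,a)$, for all $f\in\mathcal F_{h+1}$ and $\pi\in\Pi$. We call this class the *closure*. Its elements are action values in members of $\mathcal M$, so they lie in $[0,1]$. Both forms of completeness hold by construction, and

$$\log|\mathcal M|,\ \log|\Pi|,\ \log|\mathcal F_h|=O\big(H+mX\log(Kq)\big).$$

Given $\zeta,\delta\in(0,1)$, take the least positive integer $X$ for which

$$2Lm(2XKq^3)^m e^{-X\zeta^2/2}\le\delta^2.\tag{6}$$

Then $X$ is polynomial in $m$, $1/\zeta$ and $\log(LKq/\delta)$. For both parameter choices below, the family is regular.

### C.2 Local Learners Cannot Recognize Live Records

Let $G=\#\{j<m:a_j=0,\ b_{j+1}=0\}$.

**Lemma 12.** *For any $L$ learners that are $\ell$-local, there is a key $\sigma$ for which the following holds with probability at least $1-\delta$ when they are trained on $M_\sigma^0$. Outside a set of episode seeds of probability at most $\delta$, every output satisfies, conditionally on the episode seed and on not quitting,*

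$$\Pr(Z=0\text{ and all records are live})\ge K^{1-m}\big(\Pr(Z=0)-m\zeta\big),\tag{7}$$

$$\mathbb E\big[G\,\mathbf 1[T<\tau]\big]\le K\tau+m\zeta.\tag{8}$$

These quantities are the same in $M_\sigma^0$ and $M_\sigma^1$, which differ only in the last reward.

*Proof.* Draw $\sigma$ uniformly and fix the episode seeds. Let $\mathcal G_j$ be generated by the training seeds, the tables $\sigma_{j+1},\dots,\sigma_{m-1}$, and the data from stages after $h_j$.

Under $\mu$, the law of the state at stage $h_j+1$ does not depend on the key. The subsequent evolution in $M_\sigma^0$ uses only later tables. Hence $\sigma_j$ is independent of $\mathcal G_j$. By Definition 4, the rules for decisions $j+1,\dots,m$ are $\mathcal G_j$-measurable.

A *prefix* is a history without quitting through decision $j<m$, including the outcome of any erasure at that decision. For each $j$ there are at most $(2XKq^3)^m$ prefixes. Fix a learner and a prefix with $a_j=0$, and consider two functions of the next record:

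- $\phi_1$ is the probability that $b_{j+1}=0$.
- $\phi_2$ is the probability that all remaining decisions are $(0,0)$, when every later record is drawn conditionally on being live.

Both are $\mathcal G_j$-measurable and take values in $[0,1]$.

Let $\mathrm{Real}(\phi)$ be the mean of $\phi$ under the true law of record $j$, and $\mathrm{Live}(\phi)$ its mean given that the record is live. Their difference is an average of $X$ terms in $[-1,1]$, where term $x$ depends only on $\sigma_j(x)$. Each term has mean zero, because averaging either law over $\sigma_j(x)$ makes $(i_j,y_j)$ uniform. By Hoeffding's inequality and (6),

$$\mathrm{Real}(\phi)\le\mathrm{Live}(\phi)+\zeta\tag{9}$$

holds for all learners, all prefixes and both functions, except with probability $\delta^2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the episode seeds violating (9) have measure at most $\delta$. Some fixed key achieves this probability. It remains to derive (7) and (8) from (9).

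For (7), let $P_j$ be the probability that $Z=0$ when records $1,\dots,j$ have their true laws and all later records are drawn live. Applying (9) to $\phi_2$ gives $P_j\le P_{j-1}+\zeta$. Thus $P_0\ge\Pr(Z=0)-m\zeta$. Each record is live with conditional probability exactly $1/K$, so the left side of (7) equals $K^{1-m}P_0$.

For (8), call $j$ *marked* if $a_j=0$, record $j$ is live, and $b_{j+1}=0$. Every marked index contributes to $T$. Let $E_j$ be the event that fewer than $\tau$ earlier indices are marked. Given the key, this event is determined by the prefix, and it contains $\{T<\tau\}$. Applying (9) to $\phi_1$ gives

$$\Pr(E_j,\ a_j=0,\ b_{j+1}=0)\le K\Pr(E_j,\ j\text{ is marked})+\zeta.$$

At most $\tau$ of the events on the right occur in any episode. Summing over $j$ proves (8). ∎

### C.3 Proof of Theorem 7

Let $p\in(0,1]$, to be chosen below, and set

$$K=8m,\quad q=\lceil4KN^{1/m}\rceil,\quad\tau=m,\quad\eta=\tfrac12K^{1-m},\quad v=v_0-\tfrac34\eta,\quad\zeta=\tfrac1{4m},\quad\delta=\tfrac{p\eta}8.$$

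Take the key from Lemma 12, and let the true MDP be $M_\sigma^1$.

**The learners.** Under $\mu$, the event $T\ge m$ has probability at most $q^{-m}\le1/(4N)$. Datasets from $M_\sigma^0$ and $M_\sigma^1$ can therefore be coupled to agree with probability at least $3/4$. Since $\delta\le1/4$, the conclusion of Lemma 12 holds with probability at least $1/2$.

If $Z=0$ and all records are live, then $T=m$. Write $P=\Pr(Z=0)$. By (5) and (7), the value given a nonexceptional seed and no quitting is at most

$$v_0-\eta(1-P)-\eta\big(P-\tfrac14\big)=v.$$

Quitting also pays $v$. Hence every output has $J(\hat\pi)\le v+\delta$.

**The comparator.** With probability $1-p$, the comparator $\pi$ quits, with $a_1$ uniform. Otherwise it plays $(0,0)$. At each later decision, if the last record is live, it erases that record and draws $a_j$ uniformly. If not, it plays $(0,0)$.

Condition on not quitting. Then $\mathbb EZ\le2m/K=1/4$. The final records are independent and uniform, so $\Pr(T\ge m)\le q^{1-m}\le\eta/2$. By (5), the conditional value is at least $v_0-\eta/2=v+\eta/4$. Consequently,

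$$J(\pi)-J(\hat\pi)\ge\frac{p\eta}4-\delta=\frac p{16K^{m-1}}.\tag{10}$$

**Coverage.** The density ratio is at most 2 on the quitting branch, and is $2pq$ for the initial action $(0,0)$. Afterwards, all records except the newest are uniform.

If the newest record is live, the state ratio is at most $2pq$ and the action ratio at the next decision is $K$. Otherwise the state ratio is $2p$ and the action ratio is at most $2q$. Thus

$$C^\pi\le\max\{2,\,2pqK\},\qquad C_2^\pi\le2+2p^2qK.$$

Choose $p=\min\{1,C/(2qK)\}$ for the first claim, and $p=\min\{1,\sqrt{C/(4qK)}\}$ for the second. Both follow from (10) and $2qK\le10K^2N^{1/m}$. ∎

### C.4 Proof of Proposition 9

The hypothesis implies $m\ge K^2$. Set

$$q=8K^2,\quad\tau=\lceil m/K^2\rceil+1,\quad\eta=\tfrac1{4m},\quad v=\tfrac34,\quad\zeta=\tfrac1K,\quad\delta=\tfrac1{4K}.$$

Let $M^i=M_\sigma^i$ for the key from Lemma 12. The comparator never quits, always plays $a_j=0$, and erases exactly the live records. The calculation in Appendix C.3, now with action ratio at most $qK$, gives $C^\pi\le2q^2K=128K^5$.

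Under both $\pi$ and $\mu$, the final records are independent and uniform. Hence

$$\Pr(T\ge\tau)\le\Big(\frac{em}{q(\tau-1)}\Big)^{\tau-1}\le e^{-m/K^2}\le\frac1{KN}.$$

By (5), both MDPs have $|J(\mu)-3/4|\le1/(2K)$ and $J(\pi)\ge1-1/K$. This proves the first claim. The tail bound also shows that the conclusion of Lemma 12 holds with probability at least $1-2/K$ under either data distribution.

Consider the average of an episode's returns in the two MDPs. It is at most $3/4$ if the agent quits or $T\ge\tau$. Otherwise it is at most $3/4+(1+G)/(4m)$, because $m-Z\le1+G$. Using (8) and $\tau\le3m/K^2$,

$$J_{M^1}(\hat\pi)\le\frac{J_{M^0}(\hat\pi)+J_{M^1}(\hat\pi)}2\le\frac34+\frac{1+K\tau+m\zeta}{4m}+\delta\le\frac34+\frac3{2K}.$$

Subtracting the values of $\mu$ proves the second claim. ∎

## D Lower Bound without a Model Class

We prove Theorem 8. Its two constructions share a *selection stage* and a later *payoff stage*. The critics cannot distinguish two outcomes of the selection, although a local learner performs differently after them. As before, all unused stages carry the state forward and pay nothing.

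### D.1 The Selection and Payoff Stages

The MDP has a hidden table $\theta\in\{0,1\}^8$. At the selection stage, the action is $(u,e)\in\{0,1\}^2$ and the reward is $\frac13\mathbf 1[e=0]$. The state and $u$ determine whether the outcome is *good* or *bad*, as specified in Appendix D.2.

The environment then draws $x$ uniformly from $[8]$ and sets $t=\theta(x)\oplus e$. The next state is $(x,s)$. Here $s$ is uniform on $\{g_t,g_t'\}$ after a good outcome, and uniform on $\{o,o_t\}$ after a bad outcome.

The payoff stage has actions $0$, $1$ and $\bot$. Its rewards are one third of the following entries.

| $s$ | Action $t$ | Action $1-t$ | Action $\bot$ | Behavior policy |
|---|---|---|---|---|
| $g_t$ | $1$ | $0$ | $0$ | uniform on $\{t,\bot\}$ |
| $g_t'$ | $0$ | $\mathbf 1[\theta(x)\ne t]$ | $0$ | uniform on $\{t,\bot\}$ |
| $o$ | $\mathbf 1[\theta(x)=t]$ | $\mathbf 1[\theta(x)\ne t]$ | $1/2$ | $\bot$ |
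| $o_t$ | $\mathbf 1[\theta(x)\ne t]$ | $0$ | $0$ | $\bot$ |

The state $o$ is shared by both values of $t$. Its row says that action $a\in\{0,1\}$ has entry $\mathbf 1[a=\theta(x)]$.

At the payoff stage, $\Pi$ contains the behavior rule and all maps from $x$ to $\{0,1\}$. At earlier stages it contains the uniform rule and all constant actions. Let $\mathcal F$ be the closure over the family, as in Appendix C.1.

**The classes are small.** Fix $x$, $t$ and any candidate table $\theta'$ in place of $\theta$. The sums of entries over $\{g_t,g_t'\}$ and over $\{o,o_t\}$ agree in every relevant case:

- For action $t$, both sums are $1$.
- For action $1-t$, both are $\mathbf 1[\theta'(x)\ne t]$.
- For the behavior rule, both are $1/2$.
- For the maximum over actions, both are $1+\mathbf 1[\theta'(x)\ne t]$.

Every backup at the selection stage is therefore a function of $e$ alone. It is determined by $\theta$, $\theta'$ and the choice of backup. Hence $|\mathcal F_h|$ is bounded by an absolute constant, however complicated the definition of a good outcome may be.

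**A bad outcome causes regret.** With $e=0$, the best expected payoff is $1/6$ after either outcome. With $e=1$ it is $1/3$, but the selection reward of $1/3$ is lost. So choosing $e=1$ incurs regret at least $1/6$.

Fix a history up to the selection stage. Let $A_u$ be the learner's mean table entry at $(x,o)$, averaged over $x$, after the selection $(u,0)$. A bad outcome with $e=0$ incurs regret $(1-A_u)/6$. Whatever the value of $e$, the conditional regret is thus at least

$$Q=\tfrac16\,\mathbf 1[\text{bad}]\,\big(1-\max\{A_0,A_1\}\big).\tag{11}$$

Draw $\theta$ uniformly. In both constructions, $\mu$ draws $e$ uniformly and independently, so $t$ is uniform. The payoffs observed under $\mu$ do not involve $\theta$. Thus the data after the selection stage are independent of $\theta$, and so is a payoff rule that uses only those data.

Suppose that $\theta$ is jointly independent of this rule and the history. Conditionally on both and on the episode seed, each $A_u$ is an average of eight independent $[0,1]$-valued variables with mean $1/2$. Its variance is at most $1/32$, so

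$$\mathbb E\max\{A_0,A_1\}\le\tfrac12+\sqrt{2/32}=\tfrac34.\tag{12}$$

### D.2 Proof of Theorem 8

Let $S=10(N+1)^2$. In both constructions, each episode contains an independent uniform label $z\in[S]$. Let $E$ be the event that the labels of the $N$ training episodes and the deployment episode are all distinct. Then $\Pr(E)\ge19/20$. Whenever (12) holds,

$$\mathbb E\big[\mathbf 1_E\,(1-\max\{A_0,A_1\})\big]\ge\tfrac15.\tag{13}$$

All hidden parameters below are drawn independently. A lower bound on average over them implies the same bound for some member of the family.

**Depth at least two.** Place the selection stage at $h_1=1$, with initial state $z$, and the payoff stage at $h_2$. Draw a uniform bit $\kappa$ and a set $B\subseteq[S]$ containing each label independently with probability $1/3$. The outcome is bad exactly when $z\in B$ and $u\ne\kappa$.

The behavior policy plays $u=\kappa$ with probability one on $B$, and with probability $1/4$ outside $B$. It never produces a bad outcome. The policy that selects $(\kappa,0)$ and then plays $\theta(x)$ is optimal and belongs to $\Pi$. Its density ratio is at most 8 at the selection stage and at most 4 afterwards.

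Averaging over $B$, the behavior policy plays $u=\kappa$ with probability $\frac13+\frac23\cdot\frac14=\frac12$. On $E$, the data therefore reveal nothing about $\kappa$, or about whether the deployment label belongs to $B$. Conditionally on the data, $\theta$, the seeds, that label and the learner's action, the outcome is bad with probability $1/6$.

Since $\ell(h_2)>1$, inequality (12) applies. By (11) and (13), the expected regret is at least $\frac16\cdot\frac16\cdot\frac15=\frac1{180}$.

**Depth at least three, with known behavior.** Place the selection stage at $h_2$ and the payoff stage at $h_3$. Draw a uniform bit $\kappa$ and a uniform table $\lambda\in\{0,1\}^S$.

At stage 1, the agent chooses a bit $e'$ and receives $\frac13\mathbf 1[e'=0]$. With $c=\kappa\oplus e'$, the next state is $(z,c\oplus\lambda(z))$. The selection is good exactly when $u=c$. This is a Markov transition, since the state and $\lambda$ determine $c$.

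The behavior policy is uniform at stage 1 and at the selection stage. It is common to all members and belongs to $\Pi$. The policy that plays $e'=0$, then $(\kappa,0)$, then $\theta(x)$ is optimal and belongs to $\Pi$. Its density ratios at the three decisions are 2, 8 and 8, and are no larger at the other stages.

Choosing $e'=1$ incurs regret at least $1/3$, which exceeds every value of $Q$. The learner's expected regret is therefore at least $\mathbb EQ$ in the deployment where $e'$ is forced to be zero. In that deployment, $\theta$ is jointly independent of the payoff rule and the history before selection. Thus (12) and (13) apply.

Under $\mu$, the bit $c$ is uniform, so the data after stage 1 are independent of $\kappa$. Both remaining rules use only those data. On $E$, the deployment bit $\lambda(z)$ is also fresh. Conditionally on those data, $\theta$, the seeds, the deployment history and the selected action, $\kappa$ is therefore uniform. The outcome is bad with probability $1/2$, and the expected regret is at least $\frac16\cdot\frac12\cdot\frac15=\frac1{60}$. ∎
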